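# Preconditioned ADMM for Nonconvex Bilinear and Polyhedrally Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Bai proved that their preconditioned alternating direction method converges when the objective is convex. We remove convexity, without changing the iteration, when the constraint sets are polyhedra and the objective is the sum of a function with Lipschitz gradient and a convex piecewise affine function. Suppose that the feasible set is nonempty and bounded and that the fixed penalty exceeds a threshold, which is independent of the starting point and vanishes when the smooth part is convex. Then the KKT residual tends to zero, and its mean square is $\mathcal O(1/t)$. The whole primal-dual sequence converges to a KKT point if the smooth part is semialgebraic, and does so R-linearly if that part is quadratic, as in bilinear programming. Unbounded feasible sets on which the objective is bounded below are treated with a threshold that depends on the starting point. Examples show that neither the threshold nor polyhedrality can be omitted.

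## 1. Introduction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|v\|_S^2=v^TSv$ for a symmetric, possibly indefinite, matrix $S$. The indicator function and normal cone of a set $\mathcal X$ are $\iota_{\mathcal X}$ and $N_{\mathcal X}$, and $\omega^*$ is the conjugate of a convex function $\omega$. Our subject is the problem

$$\min\{f(x)\mid A_1x=b_1,\ A_2x=b_2,\ x\in\mathcal X\cap\mathcal Y\subset\mathbb R^n\},\tag{1}$$

whose feasible set is denoted by $\mathcal F$. Bilinear programs and portfolio selection models have this form.

Liang and Bai [1] duplicate the variable. With $u=(x_1,x_2)$ and symmetric positive definite matrices $P_1,P_2$, put

$$A=\begin{bmatrix}A_1&0\\0&A_2\\I&-I\end{bmatrix},\qquad b=\begin{pmatrix}b_1\\b_2\\0\end{pmatrix},\qquad P=\operatorname{diag}(P_1,P_2,I).$$

Then (1) amounts to minimizing $f(x_1)+f(x_2)$ over $\mathcal X\times\mathcal Y$ subject to $Au=b$. The augmented Lagrangian is

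$$\mathcal L_\beta(x_1,x_2,\lambda)=f(x_1)+f(x_2)-\langle\lambda,Au-b\rangle+\tfrac\beta2\|Au-b\|_P^2,$$

and their method, P-ADMM, generates $w^k=(u^k,\lambda^k)$ by

$$\begin{aligned}
x_1^{k+1}&=\arg\min_{x_1\in\mathcal X}\ \mathcal L_\beta(x_1,x_2^k,\lambda^k)+\tfrac{\sigma_1\beta}{2}\|x_1-x_1^k\|^2,\\
x_2^{k+1}&=\arg\min_{x_2\in\mathcal Y}\ \mathcal L_\beta(x_1^k,x_2,\lambda^k)+\tfrac{\sigma_2\beta}{2}\|x_2-x_2^k\|^2,\\
\lambda^{k+1}&=\lambda^k-\beta P(Au^{k+1}-b).
\end{aligned}\tag{2}$$

Theorems 5 and 6 of [1] give global convergence and an ergodic $\mathcal O(1/t)$ rate when $\sigma_1,\sigma_2>1$, a saddle point exists, and $f$ is convex. A bilinear objective such as $y^TQz$ with $Q\ne0$ is not convex, so those theorems do not cover it. We work instead under the following assumptions.

- **(A1)** $\mathcal X$ and $\mathcal Y$ are polyhedra, $\mathcal F\neq\emptyset$, and $f$ is bounded below on $\mathcal F$.
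- **(A2)** $f=g+h$, where $h$ is a maximum of finitely many affine functions, $\nabla g$ is $L$-Lipschitz on $\mathbb R^n$ with $L>0$, and $g+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\in[0,L]$. The choice $\ell=L$ is always valid.
- **(A3)** $\sigma_1>-1/4$ and $(4\sigma_1+1)(4\sigma_2+1)>9$.

Condition (A3) includes the range of [1]. For $\sigma_1=\sigma_2$ it is the bound $\sigma_i>1/2$ that He, Ma and Yuan [2] obtained for convex problems.

The convex theory of such methods is well developed; see [2–4]. Standard nonconvex analyses [5–7] bound the change of the multiplier by the change of the primal variables. This typically requires a smooth unconstrained block whose matrix satisfies a range condition, whereas both blocks of (2) are constrained.

The closest work is that of Zhang and Luo [8, 9]. They observed that the plain primal-dual iteration can oscillate on nonconvex problems over polyhedra. To stabilize it they added an exponentially averaged sequence with a proximal term centered at it, and used small primal and dual steps. For this modified method they proved $\mathcal O(\epsilon^{-2})$ complexity, and linear convergence for quadratic objectives.

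Other approaches let the penalty depend on the target accuracy, with a full [10] or damped [11] multiplier update, or assume implicit Lipschitz or boundedness properties of the subgradients [12]. The recent preprint [13] treats fixed-parameter ADMM under regularity assumptions, with a local initialization for the fully split scheme. To our knowledge, no earlier result covers the unmodified iteration with fixed parameters and arbitrary starting point when the objective is nonconvex, every block is constrained, and the constraints are allowed to be degenerate.

This paper makes two contributions.

1. Under (A1)–(A3) and a lower bound on the fixed penalty, the KKT residual of (2) tends to zero. If $g$ is semialgebraic and the primal iterates are bounded, the whole sequence converges (Theorem 7). When $\mathcal F$ is bounded, one penalty works for all starting points, and the lower bound is zero for convex $g$.
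2. Under the same conditions, the mean squared residual is $\mathcal O(1/t)$, and convergence is R-linear for quadratic $g$ (Theorem 8).

No Slater, rank or strict complementarity condition is needed. For convex problems outside (A1) and (A2) we add nothing to [1].

The proof measures progress by a Moreau envelope and a dual error bound, following ideas of [8, 9, 14]. The new step is to add the squared distance from the multiplier to the dual solution set of a linear program that moves with the iterate. When $\beta$ is large, this set moves slowly enough for the convex contraction argument to survive. Section 2 contains the analysis, Section 3 gives applications and counterexamples, and Section 4 concludes.

## 2. Convergence Analysis

We first recall three known facts.

**Lemma 1.**

*(i) (Hoffman [15]) For every matrix $B$ there is $\kappa_B$ such that $\operatorname{dist}(z,\{z':Bz'\le d\})\le\kappa_B\|(Bz-d)_+\|$ for all $z$ and all $d$ for which this set is nonempty.*

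*(ii) (Robinson [16]) If the graph of a map $T$ is a finite union of polyhedra, there are $\delta,K>0$ such that $\|T(u)\|\le\delta$ implies $T^{-1}(0)\ne\emptyset$ and $\operatorname{dist}(u,T^{-1}(0))\le K\|T(u)\|$.*

*(iii) (Łojasiewicz; see [17]) If $e$ is semialgebraic and $C^1$, then for each $\bar u$ there are $\vartheta\in[1/2,1)$ and $K$ such that $|e(u)-e(\bar u)|^\vartheta\le K\|\nabla e(u)\|$ near $\bar u$.*

Put $\Phi(u)=g(x_1)+g(x_2)$ and $\omega_1(u)=h(x_1)+h(x_2)+\iota_{\mathcal X\times\mathcal Y}(u)$. The KKT residual of $w=(u,\lambda)$ is

$$\operatorname{Res}(w)=\operatorname{dist}\big(A^T\lambda-\nabla\Phi(u),\,\partial\omega_1(u)\big)+\|Au-b\|,$$

and $w$ is a *KKT point* if $\operatorname{Res}(w)=0$. In that case $u=(x,x)$ with $x\in\mathcal F$. Adding the two block conditions shows that $x$ is *stationary* for (1), that is, $0\in\nabla g(x)+\partial h(x)+N_{\mathcal F}(x)$.

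Throughout this section (A1)–(A3) hold, $\beta>0$ and $\beta\ge2\ell$, so both subproblems in (2) are strongly convex. The *fixed data* are $\mathcal X,\mathcal Y,A_i,b_i,h,P_i,\sigma_i$. The positive constants $C,C_j,\alpha,\kappa,\eta,\eta'$ depend only on the fixed data, and not on $g$, $\beta$ or the starting point. The value of $C$ may change from line to line.

Define $\mu^k=\lambda^k/\beta$, $z^k=(u^k,\mu^k)$, $\varphi=\Phi/\beta$, $\omega=\omega_1/\beta$, and

$$D=\begin{bmatrix}\sigma_1I&I\\I&\sigma_2I\end{bmatrix},\quad E=[I,\,-I],\quad H=D+\tfrac12E^TE,\quad G=\operatorname{diag}(D,P^{-1}).$$

For $z=(u,\mu)$ write $|z|^2=\|u\|_H^2+\|\mu\|_{P^{-1}}^2$. The next lemma is the convex-case estimate in the spirit of [2]; a metric of the same form appears in [18].

**Lemma 2.** *The iterates satisfy*

$$\begin{gathered}
s^{k+1}:=A^T\mu^{k+1}-\nabla\varphi(u^{k+1})+D(u^k-u^{k+1})\in\partial\omega(u^{k+1}),\\
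\mu^k-\mu^{k+1}=P(Au^{k+1}-b).
\end{gathered}\tag{3}$$

*Moreover $H\succ0$, and there is $\alpha\in(0,1]$ such that, for all $\hat z=(\hat u,\hat\mu)$ with $A\hat u=b$,*

$$\langle G(z^k-z^{k+1}),z^{k+1}-\hat z\rangle\le\tfrac12|z^k-\hat z|^2-\tfrac12|z^{k+1}-\hat z|^2-\alpha|z^k-z^{k+1}|^2.\tag{4}$$

*Proof.* In $\mathcal L_\beta(u,\lambda^k)+\frac\beta2\|u-u^k\|_D^2$ the terms in $\langle x_1,x_2\rangle$ cancel, and the two remaining blocks are the subproblems of (2). Their optimality conditions and the multiplier update give (3).

Condition (A3) says exactly that $D+\frac14E^TE\succ0$, so $H\succ0$. Since $E\hat u=0$, the left side of (4) equals $\frac12(|z^k-\hat z|^2-|z^{k+1}-\hat z|^2-N)$, where

$$N=\|z^k-z^{k+1}\|_G^2+\tfrac12\|Eu^k\|^2-\tfrac12\|Eu^{k+1}\|^2.$$

The third block of the multiplier update is $\mu_3^k-\mu_3^{k+1}=Eu^{k+1}$. Hence

$$N=\|u^k-u^{k+1}\|_D^2+\tfrac12\|Eu^k\|^2+\tfrac12\|Eu^{k+1}\|^2+\sum_{i=1}^2\|\mu_i^k-\mu_i^{k+1}\|_{P_i^{-1}}^2.$$

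For $\varepsilon\in(0,1)$, the two middle terms are at least $\frac{1-\varepsilon}4\|E(u^k-u^{k+1})\|^2+\frac\varepsilon2\|\mu_3^k-\mu_3^{k+1}\|^2$. Choosing $\varepsilon$ with $D+\frac{1-\varepsilon}4E^TE\succ0$ proves (4). □

We now replace $u$ by $H^{1/2}u$ and $\mu$ by $P^{-1/2}\mu$. Accordingly, $A$, $b$ and $D$ become $P^{1/2}AH^{-1/2}$, $P^{1/2}b$ and $H^{-1/2}DH^{-1/2}$, and the functions are composed with $H^{-1/2}$. Keeping the same symbols, (3) and (4) hold with $P=I$ and $|\cdot|=\|\cdot\|$. This change does not depend on $\beta$. In the new variables $\nabla\varphi$ is $L_\beta$-Lipschitz and $\varphi+\frac{\ell_\beta}2\|\cdot\|^2$ is convex, where

$$L_\beta=\frac{L}{\beta\lambda_{\min}(H)},\qquad \ell_\beta=\frac{\ell}{\beta\lambda_{\min}(H)}.$$

Put $r_k=\|z^k-z^{k+1}\|$ and $\Omega=\{u\in\operatorname{dom}\omega:Au=b\}$. For a cost vector $c$, consider the polyhedral program

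$$\operatorname{val}(c)=\inf\{\omega(u)+\langle c,u\rangle:Au=b\},\tag{5}$$

and let $\mathcal C=\{c:\operatorname{val}(c)>-\infty\}$. By linear programming duality, for $c\in\mathcal C$ the infimum is attained and the dual solution set

$$\Lambda(c)=\{\mu:\langle b,\mu\rangle-\omega^*(A^T\mu-c)\ge\operatorname{val}(c)\}$$

is a nonempty polyhedron. If $\hat u$ solves (5), then $\mu\in\Lambda(c)$ if and only if $A^T\mu-c\in\partial\omega(\hat u)$.

Part (i) of the next lemma is the classical Lipschitz stability of linear programs [19]. We prove it because the constant must be independent of $\beta$.

**Lemma 3.** *There is $\kappa$ such that the following hold for all $c\in\mathcal C$.*

*(i) If $c'\in\mathcal C$ and $\mu\in\Lambda(c')$, then $\operatorname{dist}(\mu,\Lambda(c))\le\kappa\|c-c'\|$.*

*(ii) If $s\in\partial\omega(u)$ and $y\in\Omega$, then for every $\mu$,*

$$\operatorname{dist}(\mu,\Lambda(c))\le\kappa\big(\|A^T\mu-s-c\|+\omega(y)-\omega(u)-\langle s,y-u\rangle\big).$$

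*Proof.* Let $\Pi(c,t)=\{\mu:(A^T\mu-c,\langle b,\mu\rangle-t)\in\operatorname{epi}\omega^*\}$, so that $\Lambda(c)=\Pi(c,\operatorname{val}(c))$. We have $\operatorname{epi}\omega^*=\beta^{-1}\operatorname{epi}\omega_1^*$, and $\operatorname{epi}\omega_1^*$ is a polyhedron. Thus $\Pi(c,t)$ is defined by linear inequalities in $(\mu,c,t)$ in which $\beta$ affects only the constant terms. Also, $\Pi(c,t)$ grows as $t$ decreases. Lemma 1(i) therefore gives

$$\operatorname{dist}(\mu,\Lambda(c))\le C\big(\|c-c'\|+(\operatorname{val}(c)-t')_+\big)\qquad\text{for }\mu\in\Pi(c',t').\tag{6}$$

The polyhedron $\{(u,t):Au=b,\ \omega_1(u)\le t\}$ is the sum of a cone and the convex hull of finitely many points $(u_j,t_j)$. Hence $\operatorname{val}(c)=\min_j(t_j/\beta+\langle c,u_j\rangle)$ on $\mathcal C$, and $\operatorname{val}$ is Lipschitz there with constant $\max_j\|u_j\|$. Taking $t'=\operatorname{val}(c')$ in (6) proves (i).

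For (ii), take $c'=A^T\mu-s$ and

$$t'=\langle b,\mu\rangle-\omega^*(s)=\langle c',y\rangle+\omega(u)+\langle s,y-u\rangle.$$

Then $\mu\in\Pi(c',t')$, and weak duality gives $c'\in\mathcal C$. Since $\operatorname{val}(c')\le\omega(y)+\langle c',y\rangle$,

$$\operatorname{val}(c)-t'\le C\|c-c'\|+\omega(y)-\omega(u)-\langle s,y-u\rangle.$$

Inserting this in (6) completes the proof. □

**Lemma 4.** *Let $c\in\mathcal C$, let $\hat u$ solve (5), let $\hat\mu\in\Lambda(c)$, and put $\hat z=(\hat u,\hat\mu)$ and*

$$S=\omega(\hat u)-\omega(u^{k+1})-\langle s^{k+1},\hat u-u^{k+1}\rangle\ge0.$$

*Then*

$$\tfrac12\|z^{k+1}-\hat z\|^2\le\tfrac12\|z^k-\hat z\|^2-\alpha r_k^2-S-\langle\nabla\varphi(u^{k+1})-c,u^{k+1}-\hat u\rangle,\tag{7}$$

$$\operatorname{dist}(\mu^{k+1},\Lambda(c))\le C\big(\|\nabla\varphi(u^{k+1})-c\|+r_k+S\big).\tag{8}$$

*Proof.* Since $\hat s=A^T\hat\mu-c\in\partial\omega(\hat u)$, we have $\langle s^{k+1}-\hat s,u^{k+1}-\hat u\rangle\ge S$. By (3) and $A(u^{k+1}-\hat u)=\mu^k-\mu^{k+1}$, the left side equals

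$$\langle G(z^k-z^{k+1}),z^{k+1}-\hat z\rangle-\langle\nabla\varphi(u^{k+1})-c,u^{k+1}-\hat u\rangle.$$

Thus (4) gives (7). Inequality (8) is Lemma 3(ii) with $y=\hat u$, combined with (3). □

We next let the cost vector move with the iterate. Fix $\tau>0$ with $4\ell_\beta\le\tau\le\alpha$, and put $m=L_\beta+\tau$. This parameter is used only in the analysis. Define

$$e(u)=\min_{y\in\Omega}\Big\{\varphi(y)+\omega(y)+\frac\tau2\|y-u\|^2\Big\}.$$

The problem is strongly convex; call its solution $p(u)$. By first-order optimality, $p(u)$ solves (5) with the cost

$$c(u)=\nabla\varphi(p(u))+\tau(p(u)-u).$$

For two points $y,y'$ write $d=y-y'$, $v=\nabla\varphi(y)-\nabla\varphi(y')$ and

$$Q(y,y')=\langle v,d\rangle+\tfrac\tau2\|d\|^2.$$

The function $\varphi+\frac\tau8\|\cdot\|^2$ is convex with $m$-Lipschitz gradient. Cocoercivity of that gradient gives $\|v+\frac\tau4d\|^2\le m(Q-\frac\tau4\|d\|^2)$. Consequently

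$$Q\ge\tfrac\tau4\|d\|^2,\qquad\|v\|+\tau\|d\|\le4\sqrt{mQ}.\tag{9}$$

Now take $y=p(u)$ and $y'=p(u')$. Their optimality in (5) gives $\langle c(u)-c(u'),d\rangle\le0$. Hence $Q+\frac\tau2\|d\|^2\le\tau\langle u-u',d\rangle$, and so $Q\le\frac\tau2\|u-u'\|^2$. By (9),

$$\|p(u)-p(u')\|\le\sqrt2\,\|u-u'\|,\qquad\|c(u)-c(u')\|\le4\sqrt{m\tau}\,\|u-u'\|.\tag{10}$$

Using $p(u)$ as a trial point for $e(u')$, and conversely, shows that $e$ has the Lipschitz gradient $\nabla e(u)=\tau(u-p(u))$.

Let $e_*=\inf_\Omega(\varphi+\omega)$, which is finite by (A1). Our potential function is

$$\Psi(u,\mu)=\frac{e(u)-e_*}{\tau}+\frac12\operatorname{dist}^2\big(\mu,\Lambda(c(u))\big)\ge0.$$

Let $S_k$ be the quantity $S$ of Lemma 4 for $\hat u=p(u^k)$, let $Q_k=Q(u^{k+1},p(u^k))$, and put

$$\Delta_k=\frac\alpha2r_k^2+Q_k+S_k+\frac\tau2\|u^k-p(u^k)\|^2.$$

**Lemma 5.** *For every $k$,*

$$\frac\alpha2r_k^2\le\Psi(z^k),\qquad\operatorname{dist}\big(\mu^k,\Lambda(c(u^k))\big)\le C\big((1+\sqrt m)\sqrt{\Delta_k}+\Delta_k\big).\tag{11}$$

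*Moreover, there is $\eta\in(0,1]$ such that the condition*

$$\sqrt{m\tau}\,(1+\sqrt m+r_k)\le\eta\tag{12}$$

*implies*

$$\Psi(z^{k+1})\le\Psi(z^k)-\tfrac12\Delta_k.\tag{13}$$

*Proof.* Apply Lemma 4 with $c=c(u^k)$, $\hat u=p(u^k)$, and $\hat\mu$ the projection of $\mu^k$ onto $\Lambda(c)$. Put $a=(\varphi(\hat u)+\omega(\hat u)-e_*)/\tau$ and $\delta=\operatorname{dist}(\mu^{k+1},\Lambda(c))$. Then

$$\Psi(z^k)=a+\tfrac12\|z^k-\hat z\|^2,\qquad\frac{e(u^{k+1})-e_*}\tau+\frac{\delta^2}2\le a+\tfrac12\|z^{k+1}-\hat z\|^2.$$

The definition of $c$ gives

$$\langle\nabla\varphi(u^{k+1})-c,u^{k+1}-\hat u\rangle=Q_k+\tfrac\tau2\|u^k-\hat u\|^2-\tfrac\tau2\|u^k-u^{k+1}\|^2.$$

Since $\tau\le\alpha$, inequality (7) yields

$$0\le\frac{e(u^{k+1})-e_*}\tau+\frac{\delta^2}2\le\Psi(z^k)-\Delta_k.\tag{14}$$

This proves the first bound in (11).

By (9), $\|\nabla\varphi(u^{k+1})-c\|\le4\sqrt{mQ_k}+r_k$. Hence (8) gives

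$$\delta\le C\big(r_k+\sqrt{mQ_k}+S_k\big).\tag{15}$$

The second bound in (11) follows because $\operatorname{dist}(\mu^k,\Lambda(c))\le\delta+r_k$.

It remains to account for the motion of the multiplier set. Lemma 3(i) and (10) give

$$\operatorname{dist}\big(\mu^{k+1},\Lambda(c(u^{k+1}))\big)\le\delta+4\kappa\sqrt{m\tau}\,r_k.$$

Together with (14), this implies

$$\Psi(z^{k+1})\le\Psi(z^k)-\Delta_k+4\kappa\sqrt{m\tau}\,r_k\delta+8\kappa^2m\tau\,r_k^2.$$

By (15), $r_k\delta\le C(1+\sqrt m+r_k)\Delta_k$. Under (12), the last two terms are therefore at most $C\eta\Delta_k$. Choosing $\eta$ with $C\eta\le1/2$ proves (13). □

Condition (12) involves the step length. When $\mathcal F$ is bounded, the steps eventually obey a bound that is independent of the starting point. In this case put

$$M=L+\max_{x\in\mathcal F}\|\nabla g(x)\|,\qquad\Gamma=1+M/\beta.$$

**Lemma 6.** *Suppose that $\mathcal F$ is bounded. There is $\eta'$ such that, if $\ell_\beta\le\eta'$, then every run satisfies $r_k\le C\Gamma^2$ for all sufficiently large $k$.*

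*Proof.* Since $\Omega$ is compact, $0\in\mathcal C$. Let $y$ solve (5) with $c=0$, and put

$$V_k=\tfrac12\|u^k-y\|^2+\tfrac12\operatorname{dist}^2(\mu^k,\Lambda(0)).$$

We have $u^{k+1}\in\operatorname{dom}\omega$ and $\|Au^{k+1}-b\|\le r_k$. Lemma 1(i) and the boundedness of $\Omega$ give $\|u^{k+1}-y\|\le C(1+r_k)$. Also, $\|\nabla\varphi(y)\|+L_\beta\le C\Gamma$. For $\eta'$ small enough,

$$-\langle\nabla\varphi(u^{k+1}),u^{k+1}-y\rangle\le\|\nabla\varphi(y)\|\,\|u^{k+1}-y\|+\ell_\beta\|u^{k+1}-y\|^2\le\tfrac\alpha2r_k^2+C_1\Gamma^2.$$

Apply Lemma 4 with $c=0$, $\hat u=y$, and $\hat\mu$ the projection of $\mu^k$ onto $\Lambda(0)$. Writing $W=\frac\alpha2r_k^2+S$, we obtain

$$V_{k+1}\le V_k-W+C_1\Gamma^2,\qquad\sqrt{V_{k+1}}\le C\big(\Gamma(1+r_k)+S\big).\tag{16}$$

If $W\ge2C_1\Gamma^2$, the first inequality gives $V_{k+1}\le V_k-C_1\Gamma^2$. Otherwise $r_k\le C\Gamma$ and $S\le C\Gamma^2$, and the second gives $V_{k+1}\le C_2\Gamma^4$. Thus

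$$V_{k+1}\le\max\{V_k-C_1\Gamma^2,\ C_2\Gamma^4\}.$$

It follows that $V_k\le C_2\Gamma^4$ for all large $k$. For these $k$, (16) gives $\frac\alpha2r_k^2\le C_2\Gamma^4+C_1\Gamma^2$. □

**Theorem 7.** *Assume (A1)–(A3). There are a constant $C_0$, depending only on the fixed data, and a number $\beta_0$, depending also on $g$ and $w^0$, with the following property. Suppose that one of these conditions holds:*

- *(I) $\mathcal F$ is bounded, $\beta>0$ and $\beta\ge C_0\,\ell^{1/6}M^{5/6}$, with $w^0$ arbitrary;*
- *(II) $\beta\ge\beta_0$.*

*Then the sequence generated by (2) is well defined and has the following properties.*

*(a) $\sum_k\|w^k-w^{k+1}\|^2<\infty$ and $\operatorname{Res}(w^k)\to0$.*

*(b) If the sublevel sets of $f$ on $\mathcal F$ are bounded, as they are under (I), then $\{u^k\}$ is bounded.*

*(c) Every accumulation point of $\{u^k\}$ has the form $(x,x)$, where $x$ is stationary for (1).*

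*(d) If $g$ is semialgebraic and $\{u^k\}$ is bounded, then $\sum_k\|w^k-w^{k+1}\|<\infty$ and $w^k$ converges to a KKT point.*

*Proof.* We take $C_0\ge2$ and $\beta_0\ge2L$, so that $\beta\ge2\ell$ in both cases. We first choose $\tau$ so that (13) holds for all large $k$.

Under (I), take $\tau=\varepsilon\Gamma^{-5}$ with $0<\varepsilon\le\min\{\alpha,\eta'\}$. Then $m\le C\Gamma$, and whenever the bound of Lemma 6 holds,

$$\sqrt{m\tau}\,(1+\sqrt m+r_k)\le C\sqrt\varepsilon.$$

Fix $\varepsilon$ so that the right side is at most $\eta$. Since $\ell\le M$, condition (I) gives

$$\frac\ell\beta\,\Gamma^5\le16\Big(\frac\ell\beta+\frac{\ell M^5}{\beta^6}\Big)\le16\big(C_0^{-1}+C_0^{-6}\big).$$

For $C_0$ large enough this ensures $4\ell_\beta\le\tau$, and hence $\ell_\beta\le\eta'$. Lemmas 5 and 6 now give (13) for all large $k$.

Under (II), take $\tau=4L_\beta$, which is at most $\alpha$ for large $\beta$. Since $\beta\tau$ is independent of $\beta$, so are $p(u^0)$, $\beta c(u^0)$, $(e(u^0)-e_*)/\tau$ and the set $\beta\Lambda(c(u^0))$. As $\beta\mu^0$ is also fixed, $\Psi(z^0)$ remains bounded when $\beta\to\infty$, while $m$ and $\tau$ tend to zero. Choose $\beta_0$ so that

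$$\sqrt{m\tau}\,\Big(1+\sqrt m+\sqrt{2\Psi(z^0)/\alpha}\Big)\le\eta\qquad\text{for all }\beta\ge\beta_0.$$

If $\Psi(z^k)\le\Psi(z^0)$, then (11) implies (12). By induction, (13) holds for every $k$.

In both cases $\Psi(z^k)$ converges to some $\Psi_\infty\ge0$, and $\sum_k\Delta_k<\infty$. From now on $K$ denotes positive constants that may depend on the run. By (3),

$$\operatorname{Res}(w^{k+1})+\|w^k-w^{k+1}\|\le Kr_k\le K\sqrt{\Delta_k},\tag{17}$$

which proves (a).

By (11) and the definition of $\Delta_k$, for all large $k$,

$$\|\nabla e(u^k)\|+\operatorname{dist}\big(\mu^k,\Lambda(c(u^k))\big)\le K\sqrt{\Delta_k}.\tag{18}$$

Hence $u^k-p(u^k)\to0$ and $e(u^k)\to e_\infty:=e_*+\tau\Psi_\infty$. The points $p(u^k)\in\Omega$ satisfy $(\varphi+\omega)(p(u^k))\le e(u^k)$, so they stay in a sublevel set. This proves (b).

An accumulation point $\bar u$ satisfies $p(\bar u)=\bar u$ by (10). It therefore solves (5) with cost $\nabla\varphi(\bar u)$, and any element of $\Lambda(\nabla\varphi(\bar u))$ supplies a KKT multiplier after rescaling. This proves (c).

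For (d) we use the Łojasiewicz argument, as in [20]. The function $e$ is semialgebraic by the Tarski–Seidenberg theorem, and it equals $e_\infty$ on the compact set of accumulation points of $\{u^k\}$. Cover that set by finitely many of the neighborhoods in Lemma 1(iii) and take the largest exponent $\vartheta$. For all large $k$,

$$|e(u^k)-e_\infty|^\vartheta\le K\|\nabla e(u^k)\|.\tag{19}$$

Put $a_k=\Psi(z^k)-\Psi_\infty$, which is nonnegative for large $k$. Since $\vartheta\ge1/2$ and $\Delta_k\to0$, inequalities (18) and (19) give

$$a_k^\vartheta\le K\sqrt{\Delta_k}.\tag{20}$$

If $a_k>0$, concavity, (13) and (20) yield

$$a_k^{1-\vartheta}-a_{k+1}^{1-\vartheta}\ge(1-\vartheta)a_k^{-\vartheta}(a_k-a_{k+1})\ge\sqrt{\Delta_k}/K.$$

If $a_k=0$, then $a_{k+1}=\Delta_k=0$, and the outer inequality still holds. Summing and using (17), we obtain for large $k$

$$\sum_{j\ge k}\|w^j-w^{j+1}\|\le Ka_k^{1-\vartheta}.\tag{21}$$

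Thus $w^k$ converges. Its limit is a KKT point by (a) and the closedness of the graph of $\partial\omega_1$. □

**Theorem 8.** *Assume (A1)–(A3) and either (I) or (II). The following hold with constants that may depend on the problem, the parameters and the starting point.*

*(a) There is $K$ such that, for every $t\ge0$,*

$$\frac1{t+1}\sum_{k=0}^t\operatorname{Res}(w^{k+1})^2\le\frac K{t+1}.$$

*Moreover, $\min_{k\le t}\operatorname{Res}(w^{k+1})^2=o(1/t)$.*

*(b) Suppose that $\nabla g$ is piecewise affine with finitely many polyhedral pieces, for instance that $g$ is quadratic. Then there are a KKT point $w^\infty$ and constants $K$ and $q\in(0,1)$ such that*

$$\|w^t-w^\infty\|\le Kq^t,\qquad\Big\|\frac1{t+1}\sum_{k=0}^tw^{k+1}-w^\infty\Big\|\le\frac K{t+1}.$$

*Boundedness of the iterates is not assumed here.*

*Proof.* By (17), $\sum_k\operatorname{Res}(w^{k+1})^2<\infty$. This gives the first claim in (a). The second follows by bounding the minimum by the mean over $t/2\le k\le t$.

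For (b) we prove (19) with $\vartheta=1/2$, using an error bound in the manner of Luo and Tseng [21]. The relation $y=p(u)$ holds exactly when $Ay=b$ and

$$A^T\mu-\nabla\varphi(y)-\tau(y-u)\in\partial\omega(y)\quad\text{for some }\mu.$$

Hence the graphs of $p$ and $\nabla e$ are finite unions of polyhedra. So is the set $Z=\{u:\nabla e(u)=0\}$. The function $e$ is constant on each of these polyhedra, so it takes finitely many values on $Z$.

Since $\nabla e(u^k)\to0$, Lemma 1(ii) gives, for large $k$, points $y^k\in Z$ with $\|u^k-y^k\|\le K\|\nabla e(u^k)\|$. As $\nabla e$ is Lipschitz and vanishes at $y^k$,

$$|e(u^k)-e(y^k)|\le K\|\nabla e(u^k)\|^2.$$

Thus $e(y^k)\to e_\infty$, and therefore $e(y^k)=e_\infty$ for large $k$. This is (19) with $\vartheta=1/2$, and (20) and (21) follow as before.

Now (13) and (20) give $a_k\le K(a_k-a_{k+1})$, so $a_k$ decays geometrically. By (21), $w^k$ converges R-linearly, and its limit is a KKT point. Averaging the first estimate in (b) gives the second. □

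*Remark 9.* When $\ell=0$, condition (I) allows every $\beta>0$, as in [1]. In general, $\beta\ge C_0M$ suffices. The constant $C_0$ involves Hoffman constants and may be hard to compute. We do not claim that the exponent $1/6$ is optimal.

*Remark 10.* The analysis uses the iteration only through (3) and (4). It therefore also applies to

$$u^{k+1}=\arg\min_{u\in\mathcal X\times\mathcal Y}\ \mathcal L_\beta(u,\lambda^k)+\tfrac\beta2\|u-u^k\|_D^2$$

with the same multiplier update and any fixed $D\succ0$, taking $H=D$ and $\alpha=1/2$.

One may also replace $\Phi$ by its linearization at $u^k$, provided one takes $\ell=L$. The right side of (7) then gains $L_\beta r_k\|u^{k+1}-\hat u\|$, while (8) and (17) retain their form. In Lemma 5 the extra term is at most $Q_k/2+L_\beta r_k^2/2\le\Delta_k/2$, by (9) and $4L_\beta\le\tau\le\alpha$. In Lemma 6 it is at most $CL_\beta(1+r_k^2)$ and is absorbed like the term containing $\ell_\beta$. Only the constants change.

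With $D=\sigma I-A^TPA\succ0$ and $h=0$, the primal update becomes one projected gradient step on $\mathcal L_\beta$. So the plain primal-dual iteration discussed in [8], with this choice of steps and a large enough penalty, needs no averaged sequence.

## 3. Examples

All examples in this section are analytical.

*Example 11.* Let $x=(y,z)$ and $f(x)=y^TBz+a^Ty+d^Tz$ with $B\ne0$. Suppose that $\mathcal X,\mathcal Y$ are polyhedra and $\mathcal F$ is nonempty and bounded. Then (A2) holds with $\ell=L=\|B\|$. Under (A3) and (I), each subproblem of (2) is a strongly convex quadratic program, and the iterates converge R-linearly to a KKT point from every starting point. The limit need not be a global minimizer.

The same conclusion holds for a feasible Markowitz model

$$\min\Big\{\tfrac12x^T\Sigma x\ \Big|\ \mathbf 1^Tx=1,\ r^Tx=\rho,\ x\ge0\Big\}$$

whose estimated covariance matrix $\Sigma$ is indefinite. Here $\ell=-\lambda_{\min}(\Sigma)$. For bounded $\|\Sigma\|$, the threshold in (I) tends to zero with $\ell$.

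In the next two examples we take $\mathcal X=\mathcal Y$, $A_1=A_2=a$ (a single row), $b_i=0$, $P_i=1$ and $\sigma_1=\sigma_2>1/2$. Put $\gamma=1+\sigma_1$. Both objectives have $\ell=L=1$, so the subproblems are strongly convex for $\beta>1/\gamma$. If $x_1^0=x_2^0$, $\lambda_1^0=\lambda_2^0=\nu^0$ and $\lambda_3^0=0$, this symmetry persists and (2) reduces to

$$\begin{aligned}
x^{k+1}&=\arg\min_{x\in\mathcal X}\ f(x)-\nu^kax+\tfrac\beta2(ax)^2+\tfrac{\gamma\beta}2\|x-x^k\|^2,\\
\nu^{k+1}&=\nu^k-\beta ax^{k+1}.
\end{aligned}\tag{22}$$

*Example 12 (a threshold is necessary).* Let $\mathcal X=\mathbb R$, $0<a<1$ and $f(x)=-x^2/2$, so that $\mathcal F=\{0\}$. Then

$$x^{k+1}=\frac{\gamma\beta x^k+a\nu^k}{\gamma\beta-1+\beta a^2},$$

and (22) is a linear map with determinant $\gamma\beta/(\gamma\beta-1+\beta a^2)$. For $1/\gamma<\beta<1/a^2$ the determinant exceeds one, so some orbits are unbounded. Strong convexity of the subproblems is thus insufficient, and the threshold must depend on the constraints.

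*Example 13 (polyhedrality cannot be omitted).* Let

$$\mathcal X=\{(\xi,\zeta):\zeta\ge\xi^4\},\qquad a=(0,1),\qquad f(\xi,\zeta)=-\xi^2/2.$$

Again $\mathcal F=\{0\}$, and $w=0$ is a KKT point. Take any $\beta>1/\gamma$ and $\xi^0>0$. The optimality conditions of (22) are

$$\xi^{k+1}\big(\gamma\beta-1+4\pi_k(\xi^{k+1})^2\big)=\gamma\beta\,\xi^k,\qquad\pi_k=\gamma\beta(\zeta^{k+1}-\zeta^k)-\nu^{k+1}\ge0.$$

In particular, $\xi^k>0$ for all $k$.

Suppose that $w^k$ converges. The multiplier update gives $\zeta^k\to0$, hence $\xi^k\to0$, and $\pi_k$ is bounded. But then

$$\frac{\xi^{k+1}}{\xi^k}\to\frac{\gamma\beta}{\gamma\beta-1}>1,$$

which contradicts $\xi^k\to0$. So Theorem 8(b) fails for general closed convex sets, however large the penalty.

## 4. Conclusion

Under (A1)–(A3), the preconditioned ADMM needs neither a convex objective nor a stabilizing modification once its fixed penalty is large enough. Its mean squared KKT residual is $\mathcal O(1/t)$, and it converges R-linearly to a KKT point for bilinear and indefinite quadratic programs. For a bounded feasible set, the same penalty works from every starting point.

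Two questions remain open here. One is whether the threshold can be made independent of the starting point for unbounded feasible sets. The other is which regularity conditions on nonpolyhedral sets can replace Lemma 3.
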